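\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}

\title{Positive definite condensation and ideal sparse preconditioning of a hybridizable discontinuous Galerkin method for the coupled Stokes--Darcy system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henr\'iquez, Kuchta, Lee, and Rhebergen [arXiv:2604.22641] introduced sparse block-diagonal preconditioners for the indefinite face system of a hybridizable discontinuous Galerkin method for steady Stokes--Darcy flow. We determine how far sparse preconditioning of this system can go, assuming shape-regular simplicial meshes, a sufficiently large penalty parameter, and a no-slip condition on part of the boundary. We first show that the same discrete solution is obtained, by a different cell-by-cell elimination, from a face system that is symmetric positive definite modulo constant pressures. It has no more unknowns than the usual one, and after scaling by a face mass matrix its condition number is $O(h_{\min}^{-2})$, uniformly in the constant physical parameters. We then prove that the usual face system has a positive definite preconditioner with a bounded (though large) stencil for which all nonzero eigenvalues are $\pm1$. Such a preconditioner must in general couple the fields: in a channel of aspect ratio $\ell$, every fieldwise block-diagonal preconditioner whose velocity block has a bounded stencil gives a condition number at least proportional to $\ell$ on fine uniform meshes.
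\end{abstract}

\section{Introduction}
\label{s:intro}

Viscous flow past a permeable bed is commonly modeled by the Stokes equations in the fluid, Darcy's law in the bed, and the Beavers--Joseph--Saffman conditions \cite{BJ,Saffman} in between. We consider the strongly conservative hybridizable discontinuous Galerkin (HDG) method of \cite{CRW} for this model, in the form used in \cite{HKLR}. Its cell unknowns can be eliminated one cell at a time. What remains is a symmetric indefinite matrix $S_A$ acting on three face fields: the Stokes velocity, the Stokes pressure, and the Darcy pressure.

Operator preconditioning \cite{MW} has produced block-diagonal preconditioners for several Stokes--Darcy formulations, both with fractional interface operators \cite{BKKM} and without them \cite{BHW}. Henr\'iquez, Kuchta, Lee, and Rhebergen \cite{HKLR} obtained the first such preconditioners for $S_A$. Following \cite{HLR}, they choose an inner product for the full system and then eliminate its cell unknowns. They assume that the slip coefficient and the permeability satisfy $\alpha\le c_\alpha\kappa^{1/2}$. With exact block solves they report between 95 and 140 MINRES iterations, each of which solves a sparse symmetric positive definite (SPD) system on the faces. We ask how small the number of sparse SPD face solves can be made.

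For Darcy flow alone one solve is enough, since hybridization gives an SPD matrix \cite{AB}. The same holds for any discretization with SPD element matrices, as in the algebraic hybridization of Dobrev et al.\ \cite{DKLTV}, which is the closest precursor of our construction. In unsteady Stokes flow, the velocity mass matrix similarly leads to an SPD system for stress and pressure \cite{LBB}. Steady flow has no mass term, and its element matrices vanish on rigid motions, like those of floating subdomains in FETI \cite{FR}. The known hybridizations then retain constraints \cite{CG}. Definiteness is usually restored by a penalty \cite{CTVW}, which changes the solution, or by a divergence-free basis, which leads to a fourth-order problem.

As for preconditioners, SPD matrices that give exactly the eigenvalues $\pm1$ are built in \cite{GMPS,PP} from a complete factorization or from exact Schur complements, and are in general not sparse. Before condensation, an augmented Lagrangian gives a sparse block-diagonal preconditioner with eigenvalues that tend to $\pm1$ \cite{GS}. That argument uses a vanishing pressure block, which $S_A$ does not have.

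Under the assumptions of Sections \ref{s:model} and \ref{s:hdg} (Lipschitz polyhedral subdomains, a nonempty no-slip boundary, shape-regular meshes, and a sufficiently large penalty parameter) we prove the following.
\begin{enumerate}
\item The HDG solution can be computed from \emph{one} face system that is SPD modulo constant pressures (Theorem \ref{thm:spd}). The matrix is assembled cell by cell, couples only faces of a common cell, and is no larger than $S_A$. For constant coefficients, its condition number relative to a weighted face mass matrix is $O(h_{\min}^{-2})$, uniformly in the viscosity, $\kappa$, and $\alpha$ (Theorem \ref{thm:cond}). No relation between $\alpha$ and $\kappa$ is needed.
\item In a two-dimensional channel of aspect ratio $\ell$, with unit coefficients and a fine uniform mesh, every SPD preconditioner for $S_A$ that is block diagonal in the three fields and whose velocity block has a bounded stencil gives a condition number of at least $c\ell$ (Theorem \ref{thm:lower}). The pressure blocks may be dense.
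\item If the fields may be coupled, $S_A$ has an SPD preconditioner with a bounded stencil and condition number \emph{exactly one} (Theorem \ref{thm:ideal}). The stencil radius depends only on the dimension and the shape regularity.
\end{enumerate}

The first and third results rest on one construction. We add Robin terms of opposite signs to the two sides of each interior Stokes face. They cancel on assembly, but they carry stiffness from the no-slip boundary into the domain and make every element matrix positive definite. Related ideas appear elsewhere. Imaginary interface terms of opposite signs make Helmholtz subdomain problems nonsingular in \cite{FML}, and curvature is moved between the stages of an optimal control problem in \cite{VZQD}. The integration by parts we use is of the kind found in Picone's identity and in proofs of Poincar\'e--Korn inequalities \cite{DS}. We are not aware of an earlier exact, cellwise, positive definite condensation for steady Stokes--Darcy flow.

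Sections \ref{s:model} and \ref{s:hdg} recall the model and the discretization. The new condensation is analyzed in Section \ref{s:spd}, and the two results on preconditioning $S_A$ are proved in Section \ref{s:prec}. Section \ref{s:concl} concludes, and two geometric lemmas are proved in the appendices.

\section{The coupled Stokes--Darcy problem}
\label{s:model}

Let $\Omega\subset\mathbb{R}^{\dim}$, $\dim=2,3$, be divided into two bounded, connected, Lipschitz polyhedral domains $\Omega^s$ and $\Omega^d$, with outward normals $n^s$ and $n^d$. Set $\Gamma^I:=\partial\Omega^s\cap\partial\Omega^d$ and $\Gamma^j:=\partial\Omega^j\cap\partial\Omega$ for $j=s,d$. We assume that $\Gamma^I$ and $\Gamma^s$ have positive surface measure. The velocity and pressure satisfy
\[
-\nabla\cdot2\mu\varepsilon(u)+\nabla p=f^s \ \text{ in }\Omega^s,\qquad
\mu\kappa^{-1}u+\nabla p=0 \ \text{ in }\Omega^d,\qquad
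-\nabla\cdot u=f^d \ \text{ in }\Omega,
\]
with $u=0$ on $\Gamma^s$ and $u\cdot n=0$ on $\Gamma^d$. Here $\varepsilon(u)$ is the symmetric gradient, $f^j$ is square integrable and vanishes outside $\Omega^j$, and $\int_\Omega f^d=0$. On $\Gamma^I$, with $n=n^s$ and $v^t:=v-(v\cdot n)n$,
\[
u^s\cdot n=u^d\cdot n,\qquad p^s-2\mu\varepsilon(u^s)n\cdot n=p^d,\qquad
-2\mu(\varepsilon(u^s)n)^t=\alpha\mu\kappa^{-1/2}(u^s)^t .
\]
The viscosity $\mu>0$, the permeability $\kappa>0$, and the slip coefficient $\alpha\ge0$ are arbitrary constants. We write $\nu_s:=\mu$ and $\nu_d:=\mu\kappa^{-1}$.

\section{The hybridizable discontinuous Galerkin discretization}
\label{s:hdg}

Let $\Th=\Th^s\cup\Th^d$ be a conforming, shape-regular simplicial mesh in which $\Th^j$ triangulates $\Omega^j$. A cell $K$ has diameter $h_K$ and outward normal $n$, and $h_{\min}:=\min_Kh_K$. Fix $k\ge1$. The spaces $V_h$ and $Q_h$ consist of discontinuous piecewise polynomials, vector-valued of degree $k$ and scalar of degree $k-1$, respectively. The space $\bar V_h$ consists of vector polynomials of degree $k$ on each face of $\Th^s$, equal to zero on $\Gamma^s$. The space $\bar Q_h^j$ consists of scalar polynomials of degree $k$ on each face of $\Th^j$. We set
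\[
\bs V_h:=V_h\times\bar V_h,\qquad \bs Q_h:=Q_h\times\bar Q_h^s\times\bar Q_h^d,\qquad \bar X_h:=\bar V_h\times\bar Q_h^s\times\bar Q_h^d,
\]
and write $\bs v=(v,\bar v)$, $\bar q=(\bar q^s,\bar q^d)$, and $\bs q=(q,\bar q)$. We do not normalize the pressure, and denote the constant pressure mode by $\one:=(0,1,1)\in\bar X_h$.

Let $W(K)$ be the restriction of $\bs V_h$ to $K$ and $\partial K$ if $K\in\Th^s$, and the restriction of $V_h$ to $K$ if $K\in\Th^d$. Terms containing $\bar v$ are omitted on Darcy cells. Put $Z(K):=\{\bs v\in W(K):\nabla\cdot v=0\}$. For $K\in\Th^s$ define
\begin{align*}
d_K(\bs u,\bs v):={}&2\mu(\varepsilon(u),\varepsilon(v))_K+2\mu\eta h_K^{-1}\langle u-\bar u,v-\bar v\rangle_{\partial K}
-2\mu\langle\varepsilon(u)n,v-\bar v\rangle_{\partial K}\\
&-2\mu\langle\varepsilon(v)n,u-\bar u\rangle_{\partial K}+\alpha\mu\kappa^{-1/2}\langle\bar u^t,\bar v^t\rangle_{\partial K\cap\Gamma^I},\\
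b_K(\bar q,\bs v):={}&\langle\bar q^s,v\cdot n\rangle_{\partial K}+\langle\bar q^d-\bar q^s,\bar v\cdot n\rangle_{\partial K\cap\Gamma^I},
\end{align*}
and for $K\in\Th^d$ define $d_K(\bs u,\bs v):=\mu\kappa^{-1}(u,v)_K$ and $b_K(\bar q,\bs v):=\langle\bar q^d,v\cdot n\rangle_{\partial K}$. With
\[
d_h:=\sum_Kd_K,\qquad b_h(\bs q,\bs v):=\sum_K\big(b_K(\bar q,\bs v)-(q,\nabla\cdot v)_K\big),
\]
the method of \cite{CRW,HKLR} seeks $(\bs u_h,\bs p_h)\in\bs V_h\times\bs Q_h$ such that
\begin{equation}
\label{eq:hdg}
d_h(\bs u_h,\bs v)+b_h(\bs p_h,\bs v)+b_h(\bs q,\bs u_h)=(f^s,v)_\Omega+(f^d,q)_\Omega\qquad\forall(\bs v,\bs q)\in\bs V_h\times\bs Q_h .
\end{equation}
Splitting its matrix $A$ into cell and face blocks gives the usual reduced matrix $S_A:=A_{22}-A_{21}A_{11}^{-1}A_{21}^T$ on $\bar X_h$.

A symmetric form with one argument denotes the associated quadratic form, so that $d_K(\bs v)=d_K(\bs v,\bs v)$. A \emph{uniform} constant depends only on the two subdomains, $k$, $\eta$, and the shape regularity. We take the penalty parameter $\eta$ so large that the discrete trace inequality gives, with $c_0>0$ depending only on $k$, $\eta$, and the shape regularity,
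\begin{equation}
\label{eq:coer}
d_K(\bs v)\ge c_0\mu|\bs v|_K^2,\qquad |\bs v|_K^2:=\|\varepsilon(v)\|_K^2+h_K^{-1}\|v-\bar v\|_{\partial K}^2,\qquad K\in\Th^s .
\end{equation}

We use two standard properties of the BDM element \cite[Chapter 2]{BBF}. First, for each $\phi$ that is a polynomial of degree $k$ on every face of $K$, there is a $v\in[\mathbb P_k(K)]^{\dim}$ with
\begin{equation}
\label{eq:lift}
v\cdot n=\phi\ \text{ on }\partial K,\qquad \nabla\cdot v\ \text{ constant},\qquad \|v\|_K\le ch_K^{1/2}\|\phi\|_{\partial K}.
\end{equation}
If $\phi$ has mean zero, then $\nabla\cdot v=0$. Hence, for $K\in\Th^j$,
\begin{equation}
\label{eq:const}
\langle\bar q^j,v\cdot n\rangle_{\partial K}=0\ \text{ for all divergence-free }v\in[\mathbb P_k(K)]^{\dim}
\iff \bar q^j\text{ is constant on }\partial K .
\end{equation}
Second, let $\Pi$ be the BDM interpolant, $\bar\Pi$ the $L^2$-projection onto face polynomials of degree $k$, and $\bs\Pi y:=(\Pi y,\bar\Pi y)$. If $y\in[H_0^1(\Omega)]^{\dim}$ and $y^t=0$ on $\Gamma^I$, then the commuting property and the cellwise interpolation estimates give
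\begin{equation}
\label{eq:interp}
b_h(\bs q,\bs\Pi y)=-(q,\nabla\cdot y)_\Omega\quad\forall\bs q\in\bs Q_h,\qquad
d_h(\bs\Pi y)\le c\sum_{j=s,d}\nu_j\|y\|_{H^1(\Omega^j)}^2 .
\end{equation}
This uniform constant depends on the domain only through an upper bound for $h_K$.

For a symmetric $S$ and an SPD $P$, we denote by $\cond(P^{-1}S)$ the ratio of the largest to the smallest modulus of the nonzero eigenvalues of $P^{-1}S$.

\section{Positive definite static condensation}
\label{s:spd}

We make the cell forms positive definite in Section \ref{ss:cell}, eliminate all velocities in Section \ref{ss:reduced}, and estimate the resulting matrix in Section \ref{ss:bounds}.

\subsection{Cellwise coercivity}
\label{ss:cell}

Let $R=(R_{ijl})$ be a tensor field that is symmetric in all three indices. Then $(\nabla\cdot R)_{ij}:=\sum_l\partial_lR_{ijl}$ and $(Rn)_{ij}:=\sum_lR_{ijl}n_l$ are symmetric matrices, which we compare in the sense of quadratic forms.

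\begin{lemma}
\label{lem:field}
There is a smooth, fully symmetric field $R$, depending only on $\Omega^s$ and $\Gamma^s$, such that
\[
\nabla\cdot R\ge I\ \text{ in }\Omega^s,\qquad Rn^s\le0\ \text{ a.e.\ on }\partial\Omega^s\setminus\Gamma^s .
\]
\end{lemma}

The proof is given in Appendix \ref{ap:field}. In simple geometries $R$ is explicit. Take
\[
R_{ijl}=a_i\delta_{jl}+a_j\delta_{il}+a_l\delta_{ij},\qquad a(x):=(x-x_0)/(\dim+2).
\]
Then $\nabla\cdot R=I$, and the largest eigenvalue of $Rn=a\otimes n+n\otimes a+(a\cdot n)I$ is $2a\cdot n+|a|$. This field therefore works if the angle between $x-x_0$ and $-n^s$ is at most $60^\circ$ on $\Gamma^I$. In the experiments of \cite{HKLR}, where $\Omega^s=(0,1)\times(\frac12,1)$, one may take $x_0=(\frac12,0)$.

For $\tau>0$ we define $\tilde d_K:=d_K$ on Darcy cells and
\begin{equation}
\label{eq:shift}
\tilde d_K(\bs u,\bs v):=d_K(\bs u,\bs v)+\tau\mu\langle(Rn)\bar u,\bar v\rangle_{\partial K\setminus\Gamma^I},\qquad K\in\Th^s .
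\end{equation}

\begin{lemma}[Cellwise coercivity]
\label{lem:cell}
We have $\sum_K\tilde d_K=d_h$ on $\bs V_h\times\bs V_h$. There is a uniform constant $\tau>0$ such that
\begin{equation}
\label{eq:cell}
\tilde d_K(\bs v)\ge\tfrac12\mu\big(c_0|\bs v|_K^2+\tau\|v\|_K^2\big)\qquad\forall\bs v\in W(K),\ K\in\Th^s .
\end{equation}
In particular, $\tilde d_K$ is an inner product on $W(K)$ for every $K\in\Th$.
\end{lemma}

\begin{proof}
On an interior Stokes face, $\bar u$ and $\bar v$ are single-valued and the two normals are opposite. On $\Gamma^s$ we have $\bar v=0$. The added terms therefore sum to zero.

By the divergence theorem and the symmetry of $R$,
\[
\langle(Rn)v,v\rangle_{\partial K}=((\nabla\cdot R)v,v)_K+2\sum_{i,j,l}\int_KR_{ijl}\,v_i\,\varepsilon_{jl}(v)\,dx
\ge\|v\|_K^2-c\|v\|_K\|\varepsilon(v)\|_K .
\]
Replacing $v$ by $\bar v$ changes the left-hand side by at most
\[
c\|v\|_{\partial K}\|v-\bar v\|_{\partial K}+c\|v-\bar v\|_{\partial K}^2\le c\|v\|_K|\bs v|_K+ch_K|\bs v|_K^2,
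\]
where we used the discrete trace inequality. Young's inequality and $h_K\le\operatorname{diam}\Omega^s$ now give a uniform $c_1$ with
\begin{equation}
\label{eq:key}
\langle(Rn)\bar v,\bar v\rangle_{\partial K}\ge\tfrac12\|v\|_K^2-c_1|\bs v|_K^2 .
\end{equation}
Since $Rn\le0$ on $\Gamma^I$, omitting $\partial K\cap\Gamma^I$ does not decrease the left-hand side. Together with \eqref{eq:coer}, this proves \eqref{eq:cell} for $\tau=c_0/(2c_1)$.
\end{proof}

We fix this value of $\tau$ from now on.

\subsection{The reduced problem}
\label{ss:reduced}

We give each Stokes cell its own copy of the face velocity, and use a multiplier $\lambda$ to make the copies agree. On every face shared by two Stokes cells, set $s_K=1$ for one cell and $s_K=-1$ for the other. Set $s_K=0$ on all other faces. Define
\[
\Lambda_h:=\{\xi=(\lambda,\bar q)\in\bar X_h:\lambda=0\text{ on }\Gamma^I\},\qquad
\tilde b_K(\xi,\bs v):=\langle s_K\lambda,\bar v\rangle_{\partial K}+b_K(\bar q,\bs v).
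\]
Given $\xi\in\Lambda_h$, the local problem on $K$ is to find $(\bs u_K,p_K)\in W(K)\times\mathbb P_{k-1}(K)$ such that
\begin{equation}
\label{eq:local}
\tilde d_K(\bs u_K,\bs v)-(p_K,\nabla\cdot v)_K-(q,\nabla\cdot u_K)_K=(f^s,v)_K+(f^d,q)_K-\tilde b_K(\xi,\bs v)
\end{equation}
for all $(\bs v,q)$ in the same space. It has a unique solution by Lemma \ref{lem:cell} and because the divergence maps onto $\mathbb P_{k-1}(K)$. We have $\bs u_K=\bs u_K^f-\bs l_K(\xi)$, where $\bs u_K^f$ is the solution for $\xi=0$ and $\bs l_K(\xi)\in Z(K)$ satisfies
\[
\tilde d_K(\bs l_K(\xi),\bs z)=\tilde b_K(\xi,\bs z)\qquad\forall\bs z\in Z(K).
\]
The new reduced problem is to find $\xi\in\Lambda_h$ such that
\begin{equation}
\label{eq:H}
H(\xi,\zeta):=\sum_K\tilde d_K(\bs l_K(\xi),\bs l_K(\zeta))=\sum_K\tilde b_K(\zeta,\bs u_K^f)\qquad\forall\zeta\in\Lambda_h .
\end{equation}

\begin{theorem}[Positive definite condensation]
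\label{thm:spd}
The form $H$ is a sum of symmetric positive semidefinite forms, each involving the faces of one cell, and its kernel is spanned by $\one$. If $\xi=(\lambda,\bar p_h)$ solves \eqref{eq:H}, then $\bar p_h$ and the solutions of \eqref{eq:local} form a solution of \eqref{eq:hdg}. Every solution of \eqref{eq:hdg} arises in this way from exactly one $\xi$.
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{eq:H} and Lemma \ref{lem:cell}. Moreover, $H(\xi)=0$ if and only if $\tilde b_K(\xi,\cdot)$ vanishes on $Z(K)$ for all $K$. Testing with $(0,\bar v)$ gives $\lambda=0$, and $\bar q^s=\bar q^d$ on $\Gamma^I$. Testing with $(v,0)$ and using \eqref{eq:const} shows that $\bar q^s$ and $\bar q^d$ are constant. Thus $\xi$ is a multiple of $\one$, and conversely $H(\one)=0$.

Equation \eqref{eq:H} states that
\begin{equation}
\label{eq:glue}
\sum_K\tilde b_K(\zeta,\bs u_K)=0\qquad\forall\zeta\in\Lambda_h .
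\end{equation}
Varying the first component of $\zeta$ shows that the two copies of each face velocity agree, so the $\bs u_K$ define a $\bs u_h\in\bs V_h$. Now sum \eqref{eq:local} over the cells with $\bs v\in\bs V_h$. The terms with $\lambda$ cancel, and so do the Robin terms. Adding \eqref{eq:glue} with $\zeta=(0,\bar q)$ gives \eqref{eq:hdg}.

Conversely, let $(\bs u_h,\bs p_h)$ solve \eqref{eq:hdg}. The functional
\[
(\bs v_K)_K\mapsto\sum_K\big((f^s,v_K)_K-\tilde d_K(\bs u_h,\bs v_K)+(p_h,\nabla\cdot v_K)_K-b_K(\bar p_h,\bs v_K)\big)
\]
on $\prod_KW(K)$ vanishes on $\bs V_h$. It therefore depends only on the jumps of the $\bar v_K$ across interior Stokes faces, and equals $\sum_K\langle s_K\lambda,\bar v_K\rangle_{\partial K}$ for exactly one $\lambda$. Then \eqref{eq:local} and \eqref{eq:glue} hold with $\xi=(\lambda,\bar p_h)$.
\end{proof}

Taking zero data, we see that the kernel of $S_A$ is also spanned by $\one$.

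The Robin coefficient in \eqref{eq:shift} varies from face to face even on a uniform mesh. The next lemma shows that this is unavoidable.

\begin{lemma}
\label{lem:necessary}
Replace the Robin terms in \eqref{eq:shift} by $\sum_{F\subset\partial K}s_K\beta_F(\bar u,\bar v)$, with arbitrary symmetric forms $\beta_F$ for which the problems \eqref{eq:local} are uniquely solvable. Then $H$ is positive semidefinite only if each $\tilde d_K$ is positive definite on $Z(K)$. This fails if the mesh and the added terms are periodic on a region that contains a period cell with no face on $\partial\Omega^s$.
\end{lemma}

\begin{proof}
Let $D$ and $B$ represent $\sum_K\tilde d_K$ and $\sum_K\tilde b_K$ on $Z:=\prod_KZ(K)$ and $\Lambda_h/\mathbb R\one$, so that $H=BD^{-1}B^T$. As in the previous proof, $B$ is surjective and $\ker B\subset\bs V_h$. On $\ker B$, the form $D$ equals $d_h$ and is positive definite. Hence $\big[\begin{smallmatrix}D&B^T\\B&0\end{smallmatrix}\big]$ has exactly $\dim Z$ positive eigenvalues. This matrix is congruent to $\diag(D,-H)$, so $H$ and $D$ have equally many negative eigenvalues. This proves the first claim.

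For a constant field $v=\bar v=e\neq0$, the sum of $\tilde d_K(\bs v)$ over a period cell consists only of the added terms on its boundary. These cancel by periodicity, so the $\tilde d_K(\bs v)$ cannot all be positive.
\end{proof}

\subsection{Boundedness and stability}
\label{ss:bounds}

We compare $H$ with the weighted face mass matrix $M:=\sum_KM_K$, where
\[
M_K(\xi):=\begin{cases}
\nu_s^{-1}h_K\big(\|\lambda\|_{\partial K}^2+\|\bar q^s\|_{\partial K}^2+\|\bar q^d\|_{\partial K\cap\Gamma^I}^2\big),&K\in\Th^s,\\[2pt]
\nu_d^{-1}h_K\|\bar q^d\|_{\partial K}^2,&K\in\Th^d.
\end{cases}
\]

\begin{lemma}[Boundedness]
\label{lem:upper}
There is a uniform $c$ such that $H(\xi)\le c\sum_Kh_K^{-2}M_K(\xi)$ for all $\xi\in\Lambda_h$.
\end{lemma}

\begin{proof}
Let $K\in\Th^j$ and $\bs z\in W(K)$. The discrete trace inequality and, if $j=s$, estimate \eqref{eq:cell} give $\|z\|_{\partial K}^2+\|\bar z\|_{\partial K}^2\le c(\nu_jh_K)^{-1}\tilde d_K(\bs z)$. Hence $\tilde b_K(\xi,\bs z)^2\le ch_K^{-2}M_K(\xi)\tilde d_K(\bs z)$. Take $\bs z=\bs l_K(\xi)$ and sum over $K$.
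\end{proof}

\begin{lemma}[Stability]
\label{lem:lower}
There is a uniform $c$ such that $M(\xi)\le cH(\xi)$ for all $\xi\in\Lambda_h$ with $M(\xi,\one)=0$.
\end{lemma}

\begin{proof}
We first construct $\bs w_K\in W(K)$ with
\begin{equation}
\label{eq:riesz}
\tilde b_K(\zeta,\bs w_K)=M_K(\xi,\zeta)\qquad\forall\zeta\in\Lambda_h .
\end{equation}
On a Darcy cell use \eqref{eq:lift} with $\phi=\nu_d^{-1}h_K\bar q^d$. On a Stokes cell use \eqref{eq:lift} with
\begin{alignat*}{3}
\phi&=\nu_s^{-1}h_K\bar q^s,&\qquad\bar w_K&:=\nu_s^{-1}h_Ks_K\lambda&\qquad&\text{on }\partial K\setminus\Gamma^I,\\
\phi&=\nu_s^{-1}h_K(\bar q^s+\bar q^d),&\bar w_K&:=\nu_s^{-1}h_K\bar q^dn&&\text{on }\partial K\cap\Gamma^I .
\end{alignat*}
Then \eqref{eq:riesz} holds. The slip term vanishes because $\bar w_K^t=0$ on $\Gamma^I$. The bound in \eqref{eq:lift} and inverse inequalities therefore give
\begin{equation}
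\label{eq:wbound}
\tilde d_K(\bs w_K)+\nu_j\|\nabla\cdot w_K\|_K^2\le cM_K(\xi),\qquad K\in\Th^j .
\end{equation}

Next we remove the divergence $\rho\in Q_h$, $\rho|_K:=\nabla\cdot w_K$. Taking $\zeta=\one$ in \eqref{eq:riesz} gives $\int_\Omega\rho=M(\xi,\one)=0$. Thus $\rho_0:=\int_{\Omega^s}\rho=-\int_{\Omega^d}\rho$ satisfies $|\rho_0|\le c\|\rho\|_{\Omega^j}$ for \emph{both} $j=s$ and $j=d$. Fix $y_0\in[C_c^\infty(\Omega)]^{\dim}$ with $y_0^t=0$ on $\Gamma^I$ and $\int_{\Gamma^I}y_0\cdot n^s=1$, for example a bump function times the normal of a flat piece of $\Gamma^I$. The function $\rho-\rho_0\nabla\cdot y_0$ has mean zero on each $\Omega^j$. There it is the divergence of some $y^j\in[H_0^1(\Omega^j)]^{\dim}$ whose $H^1$-norm is at most $c\|\rho-\rho_0\nabla\cdot y_0\|_{\Omega^j}$ \cite[Section I.2]{GR}. Hence $y:=\rho_0y_0+y^s+y^d$ satisfies
\[
\nabla\cdot y=\rho,\qquad y^t=0\text{ on }\Gamma^I,\qquad\|y\|_{H^1(\Omega^j)}\le c\|\rho\|_{\Omega^j}\quad(j=s,d).
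\]
By \eqref{eq:interp}, $\bs z_K:=\bs w_K-(\bs\Pi y)|_K$ belongs to $Z(K)$ and $\sum_K\tilde b_K(\xi,\bs\Pi y)=0$. Lemma \ref{lem:cell}, \eqref{eq:interp}, and \eqref{eq:wbound} give $\sum_K\tilde d_K(\bs z_K)\le cM(\xi)$. We conclude that
\[
M(\xi)=\sum_K\tilde b_K(\xi,\bs z_K)=\sum_K\tilde d_K(\bs l_K(\xi),\bs z_K)\le cH(\xi)^{1/2}M(\xi)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}[Uniform conditioning]
\label{thm:cond}
There is a uniform constant $c$ such that $\cond(M^{-1}H)\le ch_{\min}^{-2}$ for all constants $\mu>0$, $\kappa>0$, and $\alpha\ge0$.
\end{theorem}

\begin{proof}
Eigenvectors with nonzero eigenvalues are $M$-orthogonal to $\one$, so Lemmas \ref{lem:upper} and \ref{lem:lower} apply to them.
\end{proof}

Definiteness is thus obtained with the condition number bound of a second-order problem. The conjugate gradient method for \eqref{eq:H}, preconditioned only by $M$, reduces the error by a fixed factor in $O(h_{\min}^{-1})$ steps for all values of the parameters.

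\section{Preconditioning}
\label{s:prec}

We now return to $S_A$. An operator on face unknowns has \emph{range} $r$ if it couples two faces only when they belong to a chain of at most $r$ cells in which consecutive cells share a face. Its number of nonzeros per row is then bounded in terms of $r$ and $k$. The matrices $S_A$ and $H$, and both preconditioners of \cite{HKLR}, have range one.

\subsection{A lower bound for block-diagonal preconditioners}
\label{ss:lower}

In this subsection $\mu=\kappa=\alpha=1$, $\Omega^s=(0,\ell)\times(0,1)$, and $\Omega^d=(0,\ell)\times(-1,0)$, with $\ell\in\mathbb N$. The mesh consists of squares of side $h$, $1/h\in\mathbb N$, each cut along a diagonal. Let $P=\diag(P_u,P_s,P_d)$ be SPD on $\bar V_h\times\bar Q_h^s\times\bar Q_h^d$. We write $\|\cdot\|_P$ for its norm and regard each factor as a subspace of $\bar X_h$. We scale $P$ so that the smallest modulus of a nonzero eigenvalue of $P^{-1}S_A$ is one. Then
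\begin{equation}
\label{eq:bounded}
|\langle S_A\bar x,\bar y\rangle|\le\cond(P^{-1}S_A)\|\bar x\|_P\|\bar y\|_P\qquad\forall\bar x,\bar y\in\bar X_h .
\end{equation}

\begin{lemma}
\label{lem:test}
If $\bs v\in\bs V_h$ satisfies $b_h(\cdot,\bs v)=0$, then $\|\bar v\|_P^2\le d_h(\bs v)$. If $\bs q\in\bs Q_h$ and $\bar q$ is $P$-orthogonal to $\one$, then $\|\bar q\|_P\le\sup_{0\ne\bs w\in\bs V_h}b_h(\bs q,\bs w)/d_h(\bs w)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\bar y=(\bar v,0)$ or $\bar y=(0,\bar q)$. In both cases $\bar y$ is $P$-orthogonal to $\one$, so $S_A\bar x=P\bar y$ has a solution with $\|\bar x\|_P\le\|\bar y\|_P$. Recovering the cell unknowns gives $(\bs w,\bs p)$ with face part $\bar x$ that solves \eqref{eq:hdg} with the right-hand side replaced by $P\bar y$.

In the first case $b_h(\cdot,\bs w)=0$, so $d_h(\bs w)=\langle P\bar y,\bar x\rangle\le\|\bar v\|_P^2$ and $\|\bar v\|_P^2=d_h(\bs w,\bs v)$. The Cauchy--Schwarz inequality gives the first claim. In the second case $d_h(\bs w)=-b_h(\bs p,\bs w)=-\langle P\bar y,\bar x\rangle\le\|\bar q\|_P^2$ and $\|\bar q\|_P^2=b_h(\bs q,\bs w)$, which gives the second.
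\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
For each $r$ there are $c_*,h_0>0$, depending only on $r$, $k$, and $\eta$, with the following property. In the setting above, if $h\le h_0$ and $P_u$ has range $r$, then $\cond(P^{-1}S_A)\ge c_*\ell$ for all SPD blocks $P_s$ and $P_d$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $r$, $k$, and $\eta$.

\emph{Step 1: a pressure with small norm.} Let $\phi(x)=\Phi(x_1/\ell)$, where $\Phi$ lies in a fixed two-dimensional subspace of $C_c^\infty(0,1)$ and $\|\Phi\|_{L^2}=1$. Let $\bs q$ consist of the cell and face $L^2$-projections of $\phi$. We choose $\Phi$ so that $\bar q$ is $P$-orthogonal to $\one$. Since $\bar q^s=\bar q^d$ on $\Gamma^I$, integration by parts gives
\[
b_h(\bs q,\bs w)=(\nabla\phi,w)_\Omega\le c\ell^{-1/2}\|w\|_\Omega .
\]
Apply Lemma \ref{lem:field} to a unit square, with its top side as the no-slip boundary. Summing \eqref{eq:key} over the cells of each square $(i,i+1)\times(0,1)$ gives a nonpositive left-hand side. Thus $\|w\|_\Omega^2\le c\,d_h(\bs w)$, with $c$ independent of $\ell$. By Lemma \ref{lem:test} and the block structure of $P$,
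\begin{equation}
\label{eq:qsmall}
\|\bar q^d\|_P\le\|\bar q\|_P\le c\ell^{-1/2}.
\end{equation}

\emph{Step 2: single faces.} We claim that
\begin{equation}
\label{eq:face}
\|\bar v\|_P^2\le ch^{-1}\|\bar v\|_F^2\qquad\text{if }\bar v\in\bar V_h\text{ is supported on one face }F .
\end{equation}
If $\bar v\cdot n^s=0$ on $\Gamma^I$, apply Lemma \ref{lem:test} to $(0,\bar v)$. It remains to treat a normal field $\bar v$ on a face $F\subset\Gamma^I$. Let $\bar v'$ be its translate by $(r+1)h$ to the left or right, which fits in $\Gamma^I$ if $h_0$ is small. Since $P_u$ has range $r$, we have $\|\bar v\|_P\le\|\bar v-\bar v'\|_P$.

Let $\psi$ be the continuous piecewise polynomial of degree $k+1$ that equals $\int_0^{x_1}(\bar v-\bar v')\cdot n^s$ on $\Gamma^I$ and vanishes at all other Lagrange nodes. It vanishes on $\partial\Omega$, is supported on $O(r)$ cells, and satisfies $|\psi|\le ch^{1/2}\|\bar v\|_F$. With $\curl\psi:=(\partial_2\psi,-\partial_1\psi)$, the pair $\bs z=(\curl\psi,\bar v-\bar v')$ satisfies $b_h(\cdot,\bs z)=0$. Inverse inequalities give $d_h(\bs z)\le ch^{-1}\|\bar v\|_F^2$, and Lemma \ref{lem:test} proves \eqref{eq:face}.

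\emph{Step 3: a velocity with large local net flux.} Fix $\chi\in C_c^\infty(-1,1)$ equal to one near zero. Put $y:=\curl(\chi(x_2)\phi(x)\sin x_1)$ and $\bar y:=\bar\Pi y$. By \eqref{eq:interp} and Lemma \ref{lem:test}, $\|\bar y\|_P^2\le c\ell$. Let $\bar y_F$ be the restriction of $\bar y$ to $F$, let $t_F$ be the first coordinate of the midpoint of $F$, and set
\[
\bar v:=\sum_F\cos(t_F)\bar y_F,\qquad\bar v^*:=\sum_F\sin(t_F)\bar y_F .
\]
We argue as in the IMS localization formula \cite{CFKS}. Each face is coupled by $P_u$ to a bounded number of faces $F'$, and these satisfy $|t_F-t_{F'}|\le rh$. Using \eqref{eq:face},
\begin{equation}
\label{eq:vsmall}
\|\bar v\|_P^2+\|\bar v^*\|_P^2=\sum_{F,F'}\cos(t_F-t_{F'})\langle P_u\bar y_F,\bar y_{F'}\rangle
\le\|\bar y\|_P^2+ch^2\sum_Fh^{-1}\|\bar y\|_F^2\le c\ell .
\end{equation}

\emph{Step 4: pairing.} The cell unknowns recovered from $(\bar v,0,0)$ vanish in $\Omega^d$, and $y\cdot n^s=\phi\cos x_1+\partial_1\phi\sin x_1$ on $\Gamma^I$. Therefore
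\[
\langle S_A(\bar v,0,0),(0,0,\bar q^d)\rangle=\langle\bar q^d,\bar v\cdot n^s\rangle_{\Gamma^I}
=\int_0^\ell\phi^2\cos^2x_1\,dx_1+O(h\ell+1)=\tfrac12\ell+O(h\ell+1).
\]
This is at least $\ell/4$ if $h\le h_0$ and $\ell$ exceeds a constant. The result then follows from \eqref{eq:bounded}, \eqref{eq:qsmall}, and \eqref{eq:vsmall}. For smaller $\ell$ it follows from $\cond(P^{-1}S_A)\ge1$.
\end{proof}

The theorem does not contradict \cite{HKLR}, where the constants may depend on the domain. It shows that this dependence cannot be removed by changing the weights, by adding terms of bounded range to the velocity block, or by using fractional operators in the two pressure blocks.

\subsection{An ideal sparse preconditioner}
\label{ss:ideal}

We return to the general setting of Section \ref{s:hdg}. Our aim is a change of variables of bounded range that splits $S_A$ into a positive and a negative block. We eliminate the interior unknowns of small clusters of cells, and pair the negative directions found there with the velocities between clusters. The following lemma, proved in Appendix \ref{ap:aux}, ensures that there are enough negative directions. We write $|\omega|$ for the number of cells in $\omega$.

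\begin{lemma}
\label{lem:clusters}
There is an $n_0$, depending only on $\dim$ and the shape regularity, such that $\Th^s$ has a partition into face-connected clusters $\omega_1,\dots,\omega_N$ with $|\omega_i|\le n_0$ and $2e_i\dim\le|\omega_i|-1$. Here $e_i$ is the number of faces that $\omega_i$ shares with the later clusters $\omega_{i+1},\dots,\omega_N$.
\end{lemma}

\begin{theorem}[Ideal sparse preconditioner]
\label{thm:ideal}
Under the assumptions of Sections \ref{s:model} and \ref{s:hdg}, there is an SPD operator $P$ on $\bar X_h$ of range $4n_0$ such that all eigenvalues of $P^{-1}S_A$ equal $1$ or $-1$, apart from the simple eigenvalue zero that belongs to $\one$. In exact arithmetic, preconditioned MINRES therefore terminates in at most two steps for every consistent right-hand side.
\end{theorem}

\begin{proof}
\emph{Step 1: cell forms.} The cell equations of \eqref{eq:hdg} with zero data are the optimality conditions for minimizing over divergence-free $v$ with the face unknowns fixed. The Robin terms involve only $\bar v$ and sum to zero. Hence, for $\bar x=(\bar v,\bar q)$,
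\[
\langle S_A\bar x,\bar x\rangle=\sum_KS_K(\bar v,\bar q),\qquad
S_K(\bar v,\bar q):=\min_{v:\,\bs v=(v,\bar v)\in Z(K)}\big(\tilde d_K(\bs v)+2b_K(\bar q,\bs v)\big).
\]
Each $S_K$ is a quadratic form in $(\bar v,\bar q)$. For $K\in\Th^s$, Lemma \ref{lem:cell} gives $S_K(\bar v,0)>0$ unless $\bar v=0$ on $\partial K$. For $K\in\Th^j$, taking $v=0$ gives $S_K(0,\bar q)\le0$. By \eqref{eq:const}, equality holds only if $\bar q^j$ is constant on $\partial K$.

\emph{Step 2: elimination within clusters.} Let $m$ be the dimension of $\mathbb P_k(F)$, and fix a basis on each face. Call a face \emph{cut} if it separates two clusters. The \emph{inner} unknowns of a cluster $\omega$ are the coefficients of $\bar v$ on its faces that are not cut, and those of $\bar q^s$ on the faces shared by two of its cells. They occur only in $S_\omega:=\sum_{K\in\omega}S_K$. Let $\mathsf u$ collect the velocity coefficients on all cut faces, $\mathsf u_\omega$ those on the cut faces of $\omega$, and $\mathsf p$ all pressure coefficients that are not inner.

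Restricted to the inner unknowns, $S_\omega$ has a positive definite velocity block. Its pressure block is negative definite, since a pressure that is constant on all faces of $\omega$ and zero on its boundary vanishes. The restriction is thus nonsingular, with one negative eigenvalue for each inner pressure unknown. Since $\omega_i$ is connected, this number is at least $m(|\omega_i|-1)\ge2me_i\dim$. Block elimination and diagonalization give
\[
S_\omega=|\mathsf b_\omega|^2-|\mathsf a_\omega|^2+\widehat S_\omega(\mathsf u,\mathsf p),
\]
where $\mathsf a_{\omega_i}$ has at least $2me_i\dim$ entries. The vectors $\mathsf a_\omega$, $\mathsf b_\omega$ and the form $\widehat S_\omega$ depend only on unknowns on the faces of $\omega$, and the linear map $\bar x\mapsto(\mathsf a,\mathsf b,\mathsf u,\mathsf p)$ is invertible.

The form $\widehat S_\omega$ is the saddle value of $S_\omega$, minimized over inner velocities and maximized over inner pressures. Setting the inner pressures to zero shows that $\widehat S_\omega(\mathsf u,0)>0$ for $\mathsf u_\omega\ne0$. Setting the inner velocities to zero shows that $\widehat S_\omega(0,\mathsf p)\le0$. For a sufficiently small $\theta>0$ there are therefore square matrices $G_\omega$ with
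\[
\widehat S_\omega(\mathsf u,0)=\tfrac12\theta|\mathsf u_\omega|^2+|G_\omega\mathsf u_\omega|^2\qquad\text{for all }\omega .
\]
Let $G\mathsf u$ be the concatenation of the vectors $G_\omega\mathsf u_\omega$. Each cut face belongs to two clusters, so
\begin{equation}
\label{eq:form}
\langle S_A\bar x,\bar x\rangle=|\mathsf b|^2-|\mathsf a|^2+\theta|\mathsf u|^2+|G\mathsf u|^2+2\mathsf u\cdot E\mathsf p-C(\mathsf p).
\end{equation}
Here $E$ collects the mixed terms of the $\widehat S_\omega$, and $C(\mathsf p):=-\sum_\omega\widehat S_\omega(0,\mathsf p)-\sum_{K\in\Th^d}S_K(0,\bar q)\ge0$.

\emph{Step 3: separating the signs.} Index the rows of $G_\omega$ by the entries of $\mathsf u_\omega$. Then exactly $2m\dim$ rows of $G$ belong to each cut face. Assign to each of these rows its own entry of $\mathsf a_\omega$, where $\omega$ is the earlier of the two clusters at that face. This uses $2me_i\dim$ entries of $\mathsf a_{\omega_i}$, so it is possible by Step 2. Let $\mathsf a'$ list the assigned entries in the order of the rows of $G$, and let $\mathsf a''$ list the others. Define
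\[
\sigma:=G\mathsf u-\mathsf a',\qquad\mathsf g:=G^T\sigma+E\mathsf p,\qquad\mathsf w:=\mathsf u+\theta^{-1}\mathsf g .
\]
Since $|G\mathsf u|^2-|\mathsf a'|^2=2\mathsf u\cdot G^T\sigma-|\sigma|^2$, completing the square in \eqref{eq:form} gives $\langle S_A\bar x,\bar x\rangle=Q_+-Q_-$, with
\[
Q_+(\mathsf b,\mathsf w):=|\mathsf b|^2+\theta|\mathsf w|^2,\qquad
Q_-(\mathsf a'',\sigma,\mathsf p):=|\mathsf a''|^2+|\sigma|^2+C(\mathsf p)+\theta^{-1}|\mathsf g|^2 .
\]
Replacing first $\mathsf a'$ by $\sigma$ and then $\mathsf u$ by $\mathsf w$ are invertible substitutions. Thus $Q_+$ and $Q_-$ are nonnegative forms in complementary sets of coordinates.

\emph{Step 4: the preconditioner.} The form $Q_++Q_-$ has the same kernel as $S_A$, namely $\mathbb R\one$. On $\bar X_h/\mathbb R\one$, the eigenvalues of $Q_+-Q_-$ relative to $Q_++Q_-$ are $\pm1$. Let $\pi(\bar x)$ be the mean of $\bar q^d$ on one fixed face, and set
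\[
\langle P\bar x,\bar x\rangle:=Q_++Q_-+\pi(\bar x)^2 .
\]
Then $P$ is SPD, and the $P$-orthogonal complement of $\one$ is $\ker\pi$. On this complement $P$ coincides with $Q_++Q_-$, so the nonzero eigenvalues of $P^{-1}S_A$ are $\pm1$.

It remains to bound the range. The entries of $\mathsf a''$ and $\mathsf b$, and the summands of $C$, involve one cluster or one Darcy cell. An entry of $\sigma$ involves at most two adjacent clusters. An entry of $\mathsf g$ or $\mathsf w$ involves the two clusters at a cut face and their neighbors. Any two faces coupled by $P$ thus belong to one Darcy cell or to a chain of at most four clusters, and $P$ has range $4n_0$.
\end{proof}

Theorem \ref{thm:ideal} gives the best possible constants in the two-step framework of \cite{HLR,HKLR}. Let $|A_{11}|$ be the matrix absolute value of $A_{11}$, which is computed cell by cell. For cell unknowns $x$ and face unknowns $\bar x$, put $x^0:=x+A_{11}^{-1}A_{21}^T\bar x$ and use the squared norm $\langle|A_{11}|x^0,x^0\rangle+\langle P\bar x,\bar x\rangle$. Its Schur complement is $P$, and the quadratic form of $A$ is $\langle A_{11}x^0,x^0\rangle+\langle S_A\bar x,\bar x\rangle$. Hence the boundedness constant, the stability constant (modulo constant pressures), and the lifting constant, called $c_b$, $c_i$, and $c_l$ in \cite[Section 5]{HKLR}, all equal one.

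Finally, the proofs of Theorems \ref{thm:spd} and \ref{thm:ideal} use the Darcy forms $d_K$ only through their positive definiteness, and the slip term only through its nonnegativity. These two theorems therefore also hold, with the same $R$, $\tau$, and $n_0$, for any bounded, uniformly positive definite symmetric permeability tensor field and any bounded nonnegative friction coefficient on $\Gamma^I$.

\section{Conclusions}
\label{s:concl}

The indefiniteness of the condensed HDG Stokes--Darcy system comes from the choice of face unknowns. When part of the boundary is a no-slip wall, cancelling Robin terms make all element matrices positive definite. One face solve, SPD modulo constant pressures and with the usual stencil, then gives the same discrete solution. For the usual face system, the smallest condition number attainable by SPD preconditioners of a fixed, sufficiently large range is exactly one. With fieldwise block-diagonal preconditioners of bounded range, it grows at least linearly with the aspect ratio of a channel.

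These results count SPD solves and do not bound the cost of each solve. The range in Theorem \ref{thm:ideal} is large, so that theorem marks a limit and is not intended for computation. The matrix $H$ is simple to assemble, but we have not tested it numerically, and we leave the construction of a mesh-independent preconditioner for it open.

\appendix

\section{Proof of Lemma \ref{lem:field}}
\label{ap:field}

Write $\Gamma:=\partial\Omega^s\setminus\Gamma^s$. Let $\mathcal C$ be the convex cone of smooth, fully symmetric fields $R$ on $\mathbb R^{\dim}$ with $\nabla\cdot R\ge0$ on $\overline{\Omega^s}$ and $Rn^s\le0$ a.e.\ on $\Gamma$. Let $U$ be the set of points of $\overline{\Omega^s}$ at which $\nabla\cdot R$ is positive definite for some $R\in\mathcal C$. This set is relatively open. It suffices to prove $U=\overline{\Omega^s}$, since by compactness a multiple of a finite sum of members of $\mathcal C$ then has the required properties.

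Call a unit vector $e$ \emph{admissible} at $x\in\overline{\Omega^s}$ if there is a point $y=x+Le$, $L>0$, such that
\begin{enumerate}
\item[(a)] $y\in U$ or $y\notin\overline{\Omega^s}$, and
\item[(b)] $e\cdot n^s\le0$ a.e.\ on the part of $\Gamma$ in some neighborhood of the segment $[x,y]$.
\end{enumerate}
We claim that $x\in U$ if the admissible vectors at $x$ span $\mathbb R^{\dim}$.

Let $e$ be admissible, and write points as $x+se+z$ with $z\perp e$. For small $\delta>0$ choose smooth $\psi(z)\ge0$ and $g(s)\ge0$, supported in $|z|<\delta$ and $-\delta<s<L+\delta$, with $\psi(0)=1$, $g'(0)>0$, and $g'\ge0$ for $s\le L$. The field $R_e:=\psi g\,e\otimes e\otimes e$ satisfies
\[
\nabla\cdot R_e=\psi g'\,e\otimes e,\qquad R_en^s=\psi g\,(e\cdot n^s)\,e\otimes e .
\]
By (b), $R_en^s\le0$ on $\Gamma$ for small $\delta$. Also $\nabla\cdot R_e\ge0$ outside the ball of radius $2\delta$ about $y$. By (a), for small $\delta$ either the closure of this ball misses $\overline{\Omega^s}$, or some member of $\mathcal C$ has positive definite divergence on it. In the latter case we add a large multiple of that member to $R_e$. In both cases we obtain a member of $\mathcal C$ whose divergence at $x$ is at least $g'(0)\,e\otimes e$. Summing over a basis of admissible vectors proves the claim.

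We use the claim three times. First, at a point inside a flat piece of $\Gamma^s$ all outward directions are admissible. Such a point lies in $U$, and so $U\cap\Omega^s\ne\emptyset$. Second, let $x\in\Omega^s$ lie in the closure of $U$. A ball about $x$ inside $\Omega^s$ contains a nonempty open subset of $U$, and all directions toward that subset are admissible. Thus $x\in U$, and $\Omega^s\subset U$ by connectedness. Third, near any $x\in\partial\Omega^s$ the domain lies above a Lipschitz graph. For an open set of directions $e$ we then have $e\cdot n^s<0$ near $x$, and $x+Le\in\Omega^s$ for small $L$. Hence $x\in U$, and $U=\overline{\Omega^s}$. \qed

\section{Auxiliary results}
\label{ap:aux}

We use the separator theorem of Miller, Teng, Thurston, and Vavasis \cite{MTTV}. Take $n$ balls in $\mathbb R^{\dim}$ with disjoint interiors and a number $\gamma\ge1$. Join two balls by an edge if each of them, dilated by $\gamma$ about its center, meets the other. Then one can remove at most $c(\gamma,\dim)\,n^{1-1/\dim}$ vertices so that the rest falls into two parts with no edge between them, each with at most $\frac{\dim+1}{\dim+2}n$ vertices.

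\begin{proof}[Proof of Lemma \ref{lem:clusters}]
Cells that share a face have comparable diameters. Their inscribed balls are therefore joined by an edge for a $\gamma$ that depends only on the shape regularity, and the separator theorem applies to any set of cells.

Let $\mathcal U\subset\Th^s$ be nonempty. Apply the theorem recursively to all parts with more than $n_0$ cells, and make each removed cell a part of its own. Splitting a set of $n$ cells removes at most $cn^{-1/\dim}$ cells per member of that set. The sizes of the split sets that contain a given cell exceed $n_0$ and decrease geometrically. In total, at most $cn_0^{-1/\dim}|\mathcal U|$ cells are thus removed.

Now split each part into its face-connected components. This partitions $\mathcal U$ into connected sets of at most $n_0$ cells. Every face between two of these sets belongs to a removed cell, so there are at most $c'n_0^{-1/\dim}|\mathcal U|$ such faces. By averaging, one of the sets, $\omega$, shares $e\le2c'n_0^{-1/\dim}|\omega|$ faces with $\mathcal U\setminus\omega$. Choose $n_0$ so large that $4c'n_0^{-1/\dim}\dim<1$. Then $2e\dim<|\omega|$, and hence $2e\dim\le|\omega|-1$.

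Starting from $\mathcal U=\Th^s$, take this $\omega$ as the next cluster, remove it from $\mathcal U$, and repeat until $\mathcal U$ is empty.
\end{proof}

\end{document}
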